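# Stochastic Gradient Barker Dynamics up to the Optimal Breaking-Point

Claude

*Autonomous unpublished manuscript*

**Roadmap**

1. Introduction
2. Setting and notation
3. The Barker proposal and the known noise thresholds
4. Stacked-SGBD: error bound, optimal rates, general noise
5. Examples: large datasets, heavy-tailed noise
6. Conclusion, followed by an appendix with the proofs

## 1 Introduction

Gradient-based Markov chain Monte Carlo is expensive on large datasets, because each gradient involves every observation. Stochastic gradient methods [17] use a minibatch estimate instead, and one would like to know how noisy this estimate can be. The Barker proposal [9] uses the gradient only to choose the sign of an increment $z$, which makes it robust to tuning. Its stochastic gradient version, SGBD, was introduced in [14] and published in revised form by Mauri and Zanella [10]. The main guarantee ([14, Proposition 4], [10, Corollary 1]) concerns Gaussian noise with known standard deviation $\tau$. If $\tau|z|<1.702$, a corrected rule chooses the sign with a bias below $0.019$. If $\tau|z|>\sqrt{8/\pi}\approx1.596$, no $[0,1]$-valued function of the current gradient estimate is unbiased [10, Section 3.3]. These results treat one coordinate at one iteration, and do not give a vanishing error for the chain.

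Noise corrections have also been developed for the Barker acceptance test [13] and for Langevin schemes, with guarantees on trajectories [4] and on the stationary bias [18]. Binary updates with minibatch gradients are studied in [11]. Query complexities for sampling with stochastic gradients are given in [1, 2]. To our knowledge, none of these works raises the noise tolerance of the Barker dynamics or identifies its limit.

In this paper we show that the limit is $\tau|z|=2$. We present *stacked-SGBD*, which evaluates one stochastic gradient per iteration, as SGBD does, and saves the information that the current sign did not use. Let the increments have size $\sigma$, let the gradient be $L$-Lipschitz, and put $h=L\sigma^2$. For every $\sigma\tau<2$ the conditional bias of the signs is $O(h)$ in root mean square. The whole trajectory of $T$ iterations in dimension $d$ is within $O(h\sqrt{dT})$ of the full-gradient chain in total variation. This order is optimal for $\sqrt{8/\pi}<\sigma\tau<2$. For $\sigma\tau>2$, no scheme has a better worst-case order than one that ignores the stochastic gradients. Finally, we drop normality and characterize the breaking-point for every noise density with finite Fisher information. The impossibility result of [10] is not contradicted, since our signs also depend on earlier estimates.

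Several ingredients are borrowed. The logistic exit probability of a Brownian motion is classical in sequential testing [5], and the same identity underlies Pólya–Gamma augmentation [12]. Sequential tests were applied to minibatch acceptance decisions in [8]. Carrying a remainder from one sign to the next is the idea of error feedback in optimization [6]. We compare trajectories through Girsanov's theorem, as in [3], and treat non-Gaussian noise through Le Cam's local asymptotic normality [15]. The lower bounds use standard testing arguments, as in [1, 2]. Our contributions are the last-in, first-out storage of gradient information, its analysis, and the resulting sharp thresholds and rates.

## 2 Analytical Setting

The target is $\pi(\theta)\propto\exp(g(\theta))$ on $\mathbb R^d$, with $g$ differentiable. An evaluation at $\theta$ returns an estimate $\hat\nabla g(\theta)$. Until Section 4.4 we use the multivariate form of the noise model of [14].

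**Condition 1.** *Given the past, $\hat\nabla g(\theta)\sim\mathcal N(\nabla g(\theta),\Sigma(\theta))$, where $\Sigma(\theta)$ is known and $\Sigma(\theta)\preceq\tau^2I_d$.*

The noise may be correlated across coordinates. To obtain rates we also use smoothness. Log-concavity is never required.

**Condition 2.** *The map $\nabla g$ is $L$-Lipschitz in the Euclidean norm $|\cdot|$.*

For a step-size $\sigma$ and states $\theta_0,\theta_1,\dots$, with $\theta_0$ fixed, we write

$$s=\sigma\tau,\qquad \kappa=1/s^2,\qquad h=L\sigma^2,\qquad x_t=\sigma\nabla g(\theta_{t-1}).\tag{1}$$

Adding independent noise makes the estimate isotropic. Under Condition 1, given the past,

$$y_t:=\sigma\left(\hat\nabla g(\theta_{t-1})+\mathcal N\big(0,\tau^2I_d-\Sigma(\theta_{t-1})\big)\right)\sim\mathcal N(x_t,s^2I_d).\tag{2}$$

We put $F(x)=1/(1+e^{-x})$ and denote the standard normal distribution function by $\Phi$. Total variation distance and Kullback–Leibler divergence are written TV and KL.

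## 3 The Barker Proposal and Memoryless Corrections

The unadjusted Barker chain draws i.i.d. increments $z_{t,j}=\sigma\zeta_{t,j}$. It then draws signs $b_{t,j}$, independently over the coordinates $j$, and sets

$$\theta_{t,j}=\theta_{t-1,j}+z_{t,j}b_{t,j},\qquad \mathbb P(b_{t,j}=1\mid\text{past},\zeta_t)=p_{t,j}:=F(\zeta_{t,j}x_{t,j}).\tag{3}$$

We allow any law of $\zeta_{t,j}$ on $(0,1]$, so that $\tau|z_{t,j}|\le s$. The choice $\zeta\equiv1$ is the limit of the bimodal increments recommended in [16]. We call (3) the *exact chain* and denote the law of $(\theta_0,\dots,\theta_T)$ by $P_T$.

The vanilla, corrected and extreme rules of [14] are *memoryless*. For $d=1$ and $\zeta\equiv1$, they choose $b_t=1$ with a probability $q(y_t)$, whose mean is $\bar q(x)=\mathbb E\,q(x+sZ)$ with $Z$ standard normal. Every such rule satisfies

$$\bar q(x)-\bar q(-x)\le\mathrm{TV}\big(\mathcal N(x,s^2),\mathcal N(-x,s^2)\big)=2\Phi(x/s)-1,\qquad x>0.$$

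Its worst-case bias is therefore at least $\sup_{x>0}\{F(x)-\Phi(x/s)\}$. This is positive for $s>\sqrt{8/\pi}$, however smooth the target is.

## 4 The Stacked Stochastic Gradient Barker Dynamics Algorithm

### 4.1 Signs from Brownian Paths

All Brownian motions have unit variance per unit time. Let $\omega^*$ be the exit time of a driftless one from $(-1/2,1/2)$. It is standard that

$$\mathbb E\,\omega^*=\frac14,\qquad \mathbb E\,e^{\lambda\omega^*}=\frac1{\cos\sqrt{\lambda/2}}\quad(0<\lambda<\pi^2/2).\tag{4}$$

We also need the following classical fact.

**Proposition 1.** *Let a Brownian motion with drift $x$ leave $(-\zeta/2,\zeta/2)$ at time $\omega$ through the endpoint $b\zeta/2$, where $0<\zeta\le1$. Then $\mathbb P(b=1)=F(\zeta x)$, the variables $b$ and $\omega$ are independent, and $\omega$ is stochastically dominated by $\omega^*$.*

The proof is recalled in Section A.2.1. A Brownian bridge on $[0,\kappa]$ from $0$ to $\kappa y_{t,j}$ is, by (2), a Brownian motion with drift $x_{t,j}$. Thus one gradient estimate supplies $1/s^2$ units of Brownian time, whereas one exact sign uses at most $1/4$ on average. Supply exceeds this demand when $s<2$.

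### 4.2 Stacked-SGBD

For each coordinate we keep a *tape*, which is a continuous path $R_j:[0,\infty)\to\mathbb R$ starting at $0$. For a path $w$ on $[0,\kappa]$, let $w\oplus R$ equal $w(u)$ for $u\le\kappa$ and $w(\kappa)+R(u-\kappa)$ afterwards. New material is placed at the front, so the most recent gradients are read first.

**Algorithm 1: Stacked Stochastic Gradient Barker Dynamics (s-SGBD)**

```
Input: θ_0, σ, τ, and any fixed guess δ_0 of ∇g(θ_0)
Let R_1, ..., R_d be independent Brownian motions with drifts σ δ_{0,j};
for t = 1, ..., T do
    Evaluate one stochastic gradient at θ_{t-1} and form y_t using (2);
    for j = 1, ..., d do
        Draw a Brownian bridge w on [0, κ] from 0 to κ y_{t,j};
        R_j ← w ⊕ R_j;
        Draw ζ_{t,j} and set ω_{t,j} = inf{u : |R_j(u)| = ζ_{t,j}/2};
        b_{t,j} ← sign of R_j(ω_{t,j});
        R_j ← R_j(ω_{t,j} + ·) − R_j(ω_{t,j});
        θ_{t,j} ← θ_{t-1,j} + σ ζ_{t,j} b_{t,j};
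    end
end
```

As in the exact chain, the gradient has no effect on the size of a move. Section A.1 describes a finite representation of the tapes.

Let $Q_T$ be the law of the trajectory of Algorithm 1, and put $x_0=\sigma\delta_0$. With $\omega_i^*$ independent copies of $\omega^*$, define

$$c_k=\mathbb E\big(\omega_1^*+\dots+\omega_k^*-k\kappa\big)_+\quad(k\ge1),\qquad A(s)=\sum_{k\ge1}k^2c_k.$$

Our main result is the following.

**Proposition 2.** *Under Condition 1, for all $d$ and $T$,*

$$\mathrm{KL}(P_T\,\|\,Q_T)\le\frac12\sum_{t=1}^T\sum_{k=1}^tc_k\,\mathbb E_{P_T}|x_t-x_{t-k}|^2.\tag{5}$$

*If $s<2$, then $c_k$ decays geometrically, so $A(s)<\infty$. If Condition 2 also holds, then*

$$2\,\mathrm{TV}(P_T,Q_T)^2\le\mathrm{KL}(P_T\,\|\,Q_T)\le A(s)\Big(h^2dT+\sigma^2|\delta_0-\nabla g(\theta_0)|^2\Big).\tag{6}$$

The proof, in Section A.2.2, gives an explicit bound on $A(s)$. Inequality (5) needs no Lipschitz condition and involves only changes of the gradient along the exact chain. The last term of (6) does not grow with $T$. It vanishes if one full gradient is computed at the start, or if the chain starts at a mode with $\delta_0=0$.

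We can now state the counterpart of the bound $0.019$. Order the signs first by $t$ and then by $j$. Let $\tilde p_{t,j}$ be the probability under $Q_T$ that $b_{t,j}=1$, given all earlier signs and the increments up to time $t$.

**Corollary 1.** *Under Conditions 1 and 2, if $s<2$ and $\delta_0=\nabla g(\theta_0)$, then*

$$\Big(\frac1{dT}\sum_{t,j}\mathbb E_{P_T}\big(\tilde p_{t,j}-p_{t,j}\big)^2\Big)^{1/2}\le\sqrt{A(s)/2}\;L\sigma^2.$$

Indeed, by the chain rule, the divergence in (6) is the sum of the expected divergences between the conditional laws of the signs. Pinsker's inequality bounds each of these below by $2\,\mathbb E_{P_T}(\tilde p_{t,j}-p_{t,j})^2$. Note that the bound depends neither on the dimension nor on the size of the gradient.

### 4.3 Breaking-point of Schemes with Memory

We next show that no other use of past gradients, such as averaging or momentum, can pass the level $s=2$. From now on $\zeta\equiv1$.

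**Definition 1.** *A scheme is a randomized rule, not depending on $g$, that at iteration $t$ evaluates one stochastic gradient at $\theta_{t-1}$ and sets $\theta_t=\theta_{t-1}+\sigma b_t$. The vector $b_t\in\{-1,1\}^d$ may depend on everything observed or generated so far.*

In this subsection $\Sigma\equiv\tau^2I_d$, and schemes are also given the exact value of $\nabla g(\theta_0)$. Define the minimax error

$$\mathcal E=\inf_{\text{schemes}}\ \sup_g\ \mathrm{TV}(P_T,Q_T),$$

where $Q_T$ is the trajectory law of the scheme and $g$ ranges over the targets satisfying Condition 2.

**Proposition 3.** *For all $d\ge1$, $T\ge2$ and $h>0$, up to positive factors depending only on $s$,*

$$\mathcal E\asymp\begin{cases}\min\{1,\ h\,d^{1/2}\,T^{1/2}\}&\text{if }\sqrt{8/\pi}<s<2,\\[2pt]\min\{1,\ h\,d^{1/2}\,T^{3/2}\}&\text{if }s>2.\end{cases}\tag{7}$$

*The first order is attained by s-SGBD. The second is attained by using $\nabla g(\theta_0)$ at every iteration.*

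The proof is in Section A.2.3. In the first regime the exact chain can be reproduced for about $1/(dh^2)$ iterations, and in the second for only about $(dh^2)^{-1/3}$. The first lower bound also shows that some control on the variation of the gradient is necessary in Proposition 2.

### 4.4 Breaking-point for General Noise

The lower bounds in (7) use targets whose gradient has order $1/\sigma$. We now fix the target and let $\sigma\to0$, keeping the law of the scaled noise fixed. In this limit we can treat non-Gaussian noise and also decide the boundary case.

**Condition 3.** *The scaled errors $\sigma(\hat\nabla g(\theta)-\nabla g(\theta))$ are independent of the past and have a known density $f$, not depending on $\theta$ or $\sigma$. The function $\sqrt f$ has a weak gradient in $L^2(\mathbb R^d)$.*

The Fisher information of the noise is then

$$J=4\int\nabla\sqrt f\,(\nabla\sqrt f)^\top.$$

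No symmetry, unimodality or moment is assumed, and the initial gradient is no longer given. We call a family of schemes indexed by $\sigma$ *consistent* if

$$\mathrm{TV}(P_T,Q_T)\to0\qquad\text{as }\sigma\to0,\quad T=\lfloor\bar t/\sigma^2\rfloor,$$

for every target with Lipschitz gradient, every $\theta_0$ and every $\bar t>0$. This is the time scale on which the chain travels a distance of order one.

**Proposition 4.** *Under Condition 3, a consistent family of schemes exists if and only if $J\succeq\frac14I_d$. Otherwise every family fails on some Gaussian target with identity covariance.*

The proof is in Section A.2.4. For isotropic Gaussian noise $J=I_d/s^2$, so the criterion is exactly $\sigma\tau\le2$.

## 5 Examples

### 5.1 Large Datasets

Consider $N$ observations and minibatches of size $n$, with the usual scaling $L=O(N)$ and $\tau^2\asymp N^2/n$. At a fixed $s<2$ we have $h=Ls^2/\tau^2=O(n/N)$. The bias in Corollary 1 is thus at most of the order of the subsampling fraction. With an exact initial gradient, the total variation error over $1/h$ iterations is $O(\sqrt{dn/N})$.

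Raising the tolerance from $\sqrt{8/\pi}$ to $2$ divides the required batch size by $\pi/2$, a factor familiar from one-bit estimation [7]. A Langevin step with variance $\sigma^2$ can absorb Gaussian gradient noise as long as $\sigma^2-\sigma^4\tau^2/4\ge0$, which is again $\sigma\tau\le2$. Hence restricting the gradient to act on signs costs nothing in noise tolerance.

### 5.2 Heavy-Tailed Noise

Let $d=1$, and let $f$ in Condition 3 be symmetric and unimodal. A memoryless rule has $|\bar q'|\le\frac12\int|f'|=f(0)$. It can match the slope $F'(0)=1/4$ only if $f(0)\ge1/4$. By the Cauchy–Schwarz inequality $J\ge4f(0)^2$, so the criterion of Proposition 4 is never more restrictive. The table gives the largest scale parameter of the scaled noise allowed by each criterion.

| Noise | Memoryless: $f(0)\ge1/4$ | With memory: $J\ge1/4$ |
|---|---|---|
| Gaussian | $\sqrt{8/\pi}$ | $2$ |
| Logistic | $1$ | $2/\sqrt3$ |
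| Cauchy | $4/\pi$ | $\sqrt2$ |
| Laplace | $2$ | $2$ |

In any dimension, the Cramér–Rao inequality bounds $J$ below by the inverse covariance of the scaled noise, when that covariance exists. Gaussian noise is therefore the worst case at a given covariance.

## 6 Conclusion

With one stochastic gradient per iteration, the Barker dynamics can be reproduced up to the noise level $\sigma\tau=2$ and no further. Below this level, s-SGBD replaces a fixed bound on the bias of one sign by a vanishing bound on the whole trajectory. For general noise, the threshold is set by the Fisher information.

Like the guarantee of [14], our results assume that the noise law is known. The constant $A(s)$ is not optimized and diverges as $s\uparrow2$. We have not determined the minimax order at $s=2$ or for $s\le\sqrt{8/\pi}$. Bounds uniform in time and a numerical study are left to future work.

## A Appendix

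### A.1 Miscellaneous

A tape can be stored as a stack of pairs (length, displacement), placed above a Brownian motion with the known drift $\sigma\delta_{0,j}$. Given these pairs, the pieces are independent Brownian bridges. Reading a piece means sampling whether, when and on which side its bridge first leaves an interval. After an exit, the unread part is again a bridge and is stored as a new pair. Each piece is exhausted at most once, so $T$ iterations require at most $2T$ exit draws per coordinate.

In the proofs, $H(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_2$ is the Hellinger distance and $1-H^2/2$ is the affinity. We use the following standard facts.

- $H^2/2\le\mathrm{TV}\le H$.
- Markov kernels cannot increase $H$, TV or KL.
- If the successive conditional laws of two processes are uniformly within Hellinger distances $\eta_1,\eta_2,\dots$, then their joint laws satisfy $H^2\le\sum_i\eta_i^2$.

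Since $F'\le1/4$, we also have

$$\mathrm{KL}\big(\mathrm{Bern}(F(a))\,\|\,\mathrm{Bern}(F(a'))\big)\le(a-a')^2/8.\tag{8}$$

### A.2 Proofs

#### A.2.1 Proof of Proposition 1

For $x=0$, reflection shows that $b$ is uniform and independent of $\omega$. By scaling, $\omega$ has the law of $\zeta^2\omega^*$.

By Girsanov's theorem, adding the drift $x$ multiplies the law of the stopped path by $e^{x\zeta b/2}e^{-x^2\omega/2}$. This is a function of $b$ times a function of $\omega$, so independence is preserved and $\mathbb P(b=1)=F(\zeta x)$. The second factor is non-increasing, so it makes $\omega$ stochastically smaller. □

#### A.2.2 Proof of Proposition 2

We prove a slightly more general bound, which is also needed for Proposition 4. Suppose that Algorithm 1 receives vectors $y_t$ with conditional law $\mathcal N(m_t,s^2I_d)$, where $m_t$ is any function of $\theta_0,\dots,\theta_{t-1}$. Put $m_0=\sigma\delta_0$ and $c_0=1/4$. We claim that

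$$\mathrm{KL}(P_T\,\|\,Q_T)\le\frac12\sum_{t=1}^T\sum_{k=0}^tc_k\,\mathbb E_{P_T}|x_t-m_{t-k}|^2.\tag{9}$$

Taking $m_t=x_t$ gives (5).

*Step 1: the law of the tapes.* The *record* of iteration $t$ consists of $\zeta_t$ and the $d$ paths read during that iteration. Let $\mathcal F_t$ be generated by the first $t$ records. It determines $\theta_0,\dots,\theta_t$, but it does not include the unread parts of the tapes.

Label each point of a tape with the iteration at which it was added, using $0$ for the initial tape. Let $i_{t,j}(u)$ be the label at position $u$ of tape $j$ just before it is read at iteration $t$. This function is non-increasing in $u$ and is determined by $\omega_{1,j},\dots,\omega_{t-1,j}$.

We claim that at that moment, given $\mathcal F_{t-1}$, the paths

$$R_j(u)-\int_0^um_{i_{t,j}(r),\,j}\,dr,\qquad j=1,\dots,d,\tag{10}$$

are independent standard Brownian motions. We argue by induction, starting from the initial tapes, which are standard Brownian motions once their drifts are subtracted.

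The pieces added at iteration $t$, minus their $\mathcal F_{t-1}$-measurable drifts, are independent standard Brownian motions on $[0,\kappa]$. They are independent of all earlier variables, so placing them in front preserves the property. Given $\mathcal F_{t-1}$ and $\zeta_t$, each $\omega_{t,j}$ is a finite stopping time of the $j$th path in (10). By the strong Markov property, the unread parts minus their drifts are independent standard Brownian motions given $\mathcal F_t$. This completes the induction.

*Step 2: change of drift.* Let $\mathbf Q$ be the law of the records. Define a second law $\mathbf P$ on records by letting the path read at $(t,j)$ have the constant drift $x_{t,j}$. By Proposition 1, the trajectory has law $P_T$ under $\mathbf P$.

Given the earlier records and $\zeta_t$, both laws describe independent Brownian motions with bounded deterministic drifts, stopped on leaving the same intervals. Girsanov's theorem and the chain rule give

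$$\mathrm{KL}(P_T\,\|\,Q_T)\le\mathrm{KL}(\mathbf P\,\|\,\mathbf Q)=\frac12\sum_{t,j}\sum_{k=0}^t\mathbb E_{\mathbf P}\big[D_{t,j,k}\,(x_{t,j}-m_{t-k,j})^2\big].\tag{11}$$

Here $D_{t,j,k}$ is the length of the set $\{u\le\omega_{t,j}:i_{t,j}(u)=t-k\}$.

*Step 3: old material is rarely read.* Clearly $D_{t,j,0}\le\omega_{t,j}$. Let $1\le k\le t$. Iterations $t-k+1,\dots,t$ add a total length $k\kappa$. Of this, at most $\sum_{i=t-k+1}^{t-1}\omega_{i,j}$ is removed before the reading at time $t$. What remains lies in front of all older material. Therefore

$$D_{t,j,k}\le\Big(\sum_{i=t-k+1}^t\omega_{i,j}-k\kappa\Big)_+.\tag{12}$$

Under $\mathbf P$, the drifts depend only on the earlier increments and signs. By Proposition 1, each exit time is conditionally independent of its sign. Hence the joint law factorizes so that, given the entire trajectory, the $\omega_{i,j}$ are independent, and each is stochastically dominated by $\omega^*$.

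The right side of (12) is non-decreasing in each exit time. It follows that

$$\mathbb E_{\mathbf P}[D_{t,j,k}\mid\theta_0,\dots,\theta_T]\le c_k,\qquad 0\le k\le t.$$

The other factor in (11) is a function of the trajectory. Summing over $j$ proves (9).

*Step 4: constants.* Fix $0<\lambda<\pi^2/2$ and put $r=e^{-\lambda\kappa}/\cos\sqrt{\lambda/2}$. The inequality $u_+\le e^{\lambda u}/(e\lambda)$ and (4) give $c_k\le r^k/(e\lambda)$. Moreover,

$$\log r=-\lambda(\kappa-1/4)+O(\lambda^2)\qquad(\lambda\to0).$$

If $s<2$, we can thus choose $\lambda$ with $r<1$, and then

$$A(s)\le\frac{r(1+r)}{e\lambda(1-r)^3}<\infty.$$

Each move has norm at most $\sigma\sqrt d$. Under Condition 2 we get $|x_t-x_{t-k}|^2\le h^2dk^2$ for $k<t$, and

$$|x_t-x_0|^2\le2h^2dt^2+2|x_1-x_0|^2.$$

Substituting in (5) gives the second inequality in (6). The first is Pinsker's inequality. □

#### A.2.3 Proof of Proposition 3

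*Upper bounds.* The first follows from (6). For the scheme that always uses $\nabla g(\theta_0)$, inequality (8) gives

$$\mathrm{KL}(P_T\,\|\,Q_T)\le\frac18\sum_{t=1}^Th^2d(t-1)^2\le\frac{h^2dT^3}{24},$$

and Pinsker's inequality gives the second.

For the lower bounds, take $\theta_0=0$ and put $M=dT$. Suppose that numbers $X_j(k)$, for integers $|k|\le T$, satisfy $|X_j(k+1)-X_j(k)|\le h$. Interpolate linearly, and continue with slope $-h$ outside $[-T,T]$. Then $\sigma\partial_jg(\theta)=X_j(\theta_j/\sigma)$ defines an integrable target satisfying Condition 2. It therefore suffices to specify such numbers.

**Lower bound for $s>\sqrt{8/\pi}$.** Since $F'(0)=1/4$, we can fix $\bar x>0$, depending only on $s$, such that

$$\gamma:=F'(2\bar x)-\frac1{s\sqrt{2\pi}}>0.$$

Let $a=\min\{h/2,\ \bar x/2,\ M^{-1/2}\}$. With independent uniform signs $\varepsilon_{j,k}$, set $X_j(k)=\bar x+a\varepsilon_{j,k}$ for $k\ge1$ and $X_j(k)=\bar x$ for $k\le0$. The initial gradient reveals nothing about these signs. Define

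$$p=\frac12+\frac{F(\bar x+a)-F(\bar x-a)}2,\qquad q=\Phi(a/s).$$

Then $\gamma a\le p-q\le a/4$.

Call $(t,j)$ *fresh* if $t\ge2$ and $\theta_{t-1,j}>\max_{i<t-1}\theta_{i,j}$. Let $n_t$ be the number of fresh pairs at time $t$. For a fresh pair with $\theta_{t-1,j}=\sigma k$, set $\xi_{t,j}=\mathbf 1\{b_{t,j}=\varepsilon_{j,k}\}$. For every other pair, let $\xi_{t,j}$ be an auxiliary independent $\mathrm{Bern}(p)$ variable.

Let $P$ and $Q$ be the joint laws of $(\varepsilon,\theta,\xi)$ for the exact chain and for a given scheme. Put $\Delta=\mathrm{TV}(P,Q)$. The worst-case error of the scheme is at least $\Delta$.

*The laws of $\xi$.* At a fresh pair, $\varepsilon_{j,k}$ has not influenced anything before time $t$. Thus under $P$ all the $\xi_{t,j}$ are i.i.d. $\mathrm{Bern}(p)$.

Under $Q$, condition on the past and on the signs $\varepsilon$ at the sites already queried. Given also $y_t$ and $b_t$, the signs $\varepsilon$ at the fresh pairs are independent. By Bayes' formula, each agrees with $b_{t,j}$ with probability at most

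$$F\big(2a|y_{t,j}-\bar x|/s^2\big).$$

Before conditioning on $y_t$ and $b_t$, these upper bounds are independent over $j$. Each has mean $q$, the success probability of the Bayes test between $\mathcal N(\bar x\pm a,s^2)$. So, given the past, the fresh $\xi_{t,j}$ are jointly stochastically dominated by $n_t$ independent $\mathrm{Bern}(q)$ variables.

*A test function.* Put

$$S_t=\sum_{i\le t}\sum_j\xi_{i,j},\qquad\varphi(u)=F\Big(\frac{u-Mp}{\sqrt M}\Big),\qquad V_t(u)=\mathbb E\,\varphi\big(u+\mathrm{Bin}(d(T-t),p)\big).$$

Since $0\le\varphi\le1$,

$$\Delta\ge\mathbb E_P\varphi(S_T)-\mathbb E_Q\varphi(S_T)=\sum_{t=1}^T\mathbb E_Q\big[V_{t-1}(S_{t-1})-V_t(S_t)\big].$$

Condition on the past in the $t$th term. As $V_t$ is increasing, replacing the fresh variables by independent $\mathrm{Bern}(q)$ variables can only decrease this term. Now change their parameters from $q$ to $p$, one at a time. Each of the $n_t$ changes contributes

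$$(p-q)\,\mathbb E_W\big[\varphi(S_{t-1}+W+1)-\varphi(S_{t-1}+W)\big].$$

Here $W$ is a sum of $d(T-t+1)-1$ independent Bernoulli variables. At most $d$ of them have parameter $q$, and the rest have parameter $p$. Therefore

$$\mathbb E|W-d(T-t+1)p|\le\sqrt M/2+1+da/4\le2\sqrt M.$$

Put $Z_t=|S_{t-1}-d(t-1)p|/\sqrt M$. Using $F'(u)\ge e^{-|u|}/4$ and Jensen's inequality, we obtain

$$\Delta\ge\frac{\gamma a}{4e^3\sqrt M}\sum_{t=2}^T\mathbb E_Q\big[n_te^{-Z_t}\big].\tag{13}$$

*Fresh pairs are frequent.* Under $P$, the steps of each coordinate dominate those of a simple random walk that moves up with probability $F(\bar x/2)$. Freshness means that all backward partial sums of the steps are positive, which is an increasing event. By time reversal and the gambler's ruin formula, its probability is at least $\beta:=2F(\bar x/2)-1$ for every $t\ge2$.

Chebyshev's inequality gives $P(Z_t>\beta^{-1/2})\le\beta/4$. Hence

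$$\mathbb E_P[n_te^{-Z_t}]\ge2\beta'd,\qquad\beta':=\tfrac38\,\beta\exp(-\beta^{-1/2}).$$

The variable $n_te^{-Z_t}$ lies in $[0,d]$. So either $\Delta\ge\beta'$, or every expectation in (13) is at least $\beta'd$. In the second case, $T-1\ge T/2$ gives

$$\Delta\ge\frac{\gamma\beta'}{8e^3}\,a\sqrt M.$$

In both cases $\Delta\ge c(s)\min\{1,h\sqrt M\}$ with $c(s)>0$.

**Lower bound for $s>2$.** The previous bound covers $T$ below any constant $T_0(s)$, so we may assume that $T$ is large in terms of $s$.

Fix $\bar x>0$ with $v:=F'(\bar x)>1/s^2$. Put $\bar p=F(\bar x)>1/2$, so that $v=\bar p(1-\bar p)$. Choose $\epsilon\in(0,1)$ such that

$$\gamma':=\frac{\sqrt v}2\Big(\sqrt{2/\pi}-3\epsilon\Big)-\frac{1+\epsilon}{s\sqrt{2\pi}}>0.$$

Consider a simple random walk from $0$ with up-probability $\bar p$. By Hoeffding's inequality, its expected total time below a level $m\ge1$ is at most $C_0m$, where $C_0$ depends only on $\bar p$. Set

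$$m=\epsilon^2T/C_0,\qquad a=\min\{hm/2,\ \epsilon/\sqrt M\},\qquad\chi(k)=\min\{k_+/m,1\}.$$

We compare the two targets given, in every coordinate, by

$$X^0(k)=\bar x,\qquad X^1(k)=F^{-1}\big(\bar p+av\chi(k)\big).$$

For large $T$ we have $m\ge1$, and $(F^{-1})'\le(1+\epsilon)/v$ on $[\bar p,\bar p+av]$. Hence $0\le X^1-X^0\le(1+\epsilon)a$, and the increments of $X^1$ are at most $2a/m\le h$. The initial gradients agree. Write $P^0,P^1$ for the laws of the two exact chains, and $Q^0,Q^1$ for those of a given scheme.

*The scheme.* Let $\nu_{t,j}$ be i.i.d. $\mathcal N(0,s^2)$ for the first target and i.i.d. $\mathcal N((1+\epsilon)a,s^2)$ for the second. For both targets, an observation at site $k$ can be generated as

$$\bar x+\rho\,\nu_{t,j}+s\sqrt{1-\rho^2}\,Z,\qquad\rho=\frac{X^1(k)-\bar x}{(1+\epsilon)a}\in[0,1],$$

with $Z$ a new standard normal variable. So $Q^0$ and $Q^1$ are the images of the two laws of $\nu$ under a single kernel, and

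$$\mathrm{TV}(Q^0,Q^1)\le\frac{(1+\epsilon)a\sqrt M}{s\sqrt{2\pi}}.\tag{14}$$

*The exact chains.* Number the pairs $(t,j)$ in order by $i=1,\dots,M$. Put $e_i=\mathbf 1\{b_i=1\}-\bar p$, and let $\chi_i$ be the value of $\chi$ at the site from which that move is made. Under $P^0$, the $e_i$ are i.i.d. with mean $0$ and variance $v$, and $\chi_i$ is predictable.

The likelihood ratio of $P^1$ to $P^0$ is $\Lambda_M$, where $\Lambda_i=\prod_{l\le i}(1+a\chi_le_l)$. It satisfies

$$\Lambda_M-1=a\sum_ie_i-a\sum_i(1-\chi_i)e_i+a\sum_i(\Lambda_{i-1}-1)\chi_ie_i.$$

All three sums are martingales. The second term has squared $L^2$ norm at most $a^2vdC_0m=\epsilon^2a^2Mv$. The third obeys the same bound, because

$$\mathbb E(\Lambda_i-1)^2\le e^{a^2Mv}-1\le\epsilon^2.$$

For large $M$, the central limit theorem and uniform integrability give $\mathbb E|\sum_ie_i|\ge(\sqrt{2/\pi}-\epsilon)\sqrt{Mv}$. Thus

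$$\mathrm{TV}(P^0,P^1)=\tfrac12\mathbb E|\Lambda_M-1|\ge\tfrac12\big(\sqrt{2/\pi}-3\epsilon\big)a\sqrt{Mv}.\tag{15}$$

By (14), (15) and the triangle inequality,

$$\mathrm{TV}(P^0,Q^0)+\mathrm{TV}(P^1,Q^1)\ge\gamma'a\sqrt M\ge c(s)\min\{1,hd^{1/2}T^{3/2}\}.\qquad\square$$

#### A.2.4 Proof of Proposition 4

*Preliminaries.* Let $\ell=-2\nabla\sqrt f/\sqrt f$ on $\{f>0\}$ and $\ell=0$ elsewhere. Under $f$, this score has mean zero and covariance $J$. Differentiability of translations in $L^2$ gives

$$\Big\|\sqrt{f(\cdot-x)}-\sqrt f-\tfrac12(x^\top\ell)\sqrt f\Big\|_2=o(|x|),\qquad\Big\|\sqrt{f(\cdot-x)}-\sqrt f\Big\|_2^2\le\tfrac14x^\top Jx.\tag{16}$$

Suppose that $L$, $|\nabla g(\theta_0)|$ and $\bar t$ are all at most $B$. Below, $C$ denotes constants depending only on $B$ and $d$.

A move of the exact chain has conditional mean $\sigma\tanh(x_t/2)$, taken coordinatewise. Its norm is at most $\sigma^2B(1+|\theta_{t-1}-\theta_0|)/2$. The martingale part of the trajectory has second moment at most $d\sigma^2T\le dB$. The inequalities of Doob and Gronwall yield

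$$\mathbb E_{P_T}\max_{t\le T}|\theta_t-\theta_0|^2\le C,\qquad\mathbb E_{P_T}\max_{1\le t\le T}|x_t|^2\le C\sigma^2.\tag{17}$$

The same bounds hold for the exact chain of $\alpha g$ with $0<\alpha<1$, whose law we denote by $P_T^\alpha$.

**Sufficiency.** Assume $J\succeq I_d/4$. Fix $\alpha\in(0,1)$ and a block length $K$. In this proof $y_t=\sigma\hat\nabla g(\theta_{t-1})$.

For $y_1,\dots,y_K$ i.i.d. from $f$, let $U=K^{-1/2}\sum_i\ell(y_i)$. As $K\to\infty$, the law of $U$ converges weakly to $\mathcal N(0,J)$, and it has the same second moments. It therefore converges in the quadratic Wasserstein distance. So there is a kernel $\Pi_K$ that produces a vector $G$ from $(y_1,\dots,y_K)$ such that, under this i.i.d. law,

$$G\sim\mathcal N(0,J),\qquad\epsilon_K^2:=\mathbb E|G-U|^2\to0.$$

*The scheme.* At the end of each block of $K$ iterations, apply $\Pi_K$ to the observations of the block. With independent Gaussian noise and standard normal vectors $Z_i$ with average $\bar Z$, form

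$$V=\frac{J^{-1}G}{\sqrt K}+\mathcal N\Big(0,\frac{4I_d-J^{-1}}K\Big),\qquad y_i'=\alpha\big(V+2(Z_i-\bar Z)\big),\quad i=1,\dots,K.$$

During the next block, feed $y_1',\dots,y_K'$ to Algorithm 1, run with $s=2\alpha$ and $\delta_0=0$. During the first block, feed it independent $\mathcal N(0,s^2I_d)$ vectors.

*An ideal version.* Let $x$ be the scaled gradient at the first iteration of a block. In the ideal version, $G$ is instead drawn from $\mathcal N(\sqrt KJx,J)$. The $y_i'$ are then i.i.d. $\mathcal N(\alpha x,s^2I_d)$, so (9) applies with the target $\alpha g$.

If $t-k>K$, then $|\alpha x_t-m_{t-k}|\le h\sqrt d\,(k+2K)$. Otherwise $m_{t-k}=0$, which for each $k$ occurs for at most $K+1$ values of $t$. By (17), and since $s<2$,

$$\mathrm{KL}(P_T^\alpha\,\|\,Q_T^{\rm ideal})\le\sum_{k\ge0}c_k\Big(Th^2d(k+2K)^2+C(K+1)\sigma^2\Big)\to0$$

as $\sigma\to0$ with $\alpha$ and $K$ fixed. Also, (8) and (17) give $\mathrm{KL}(P_T\,\|\,P_T^\alpha)\le C(1-\alpha)^2$. Hence

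$$\mathrm{TV}(P_T,Q_T^{\rm ideal})\le C(1-\alpha)+o(1).\tag{18}$$

*One block.* The moves in a block do not use the observations of that block. We may therefore condition on these moves and on the past. The observations are then independent with densities $f(\cdot-x_i)$, where $|x_i-x|\le Kh\sqrt d$. Fix $R>0$ and suppose that $|x|\le R\sigma$.

By (16), replacing every $x_i$ by $x$ costs $O(\sigma^2)$ in Hellinger distance. After this replacement, the joint law of $(y,G)$ has root density $\prod_i\sqrt{f(y_i-x)}$ with respect to $dy\,\Pi_K(y,dG)$. Compare it with the probability law whose root density is

$$\exp\Big(\tfrac12\sqrt K\,x^\top G-\tfrac14Kx^\top Jx\Big)\prod_i\sqrt{f(y_i)}.$$

Under this second law, $G$ has the ideal distribution. By (16) and the exponential moments of $G$, the two root densities differ by

$$\tfrac12\sqrt K\,x^\top(U-G)\prod_i\sqrt{f(y_i)}+o(|x|)\quad\text{in }L^2.$$

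So the actual and ideal laws of $G$ are within Hellinger distance $\frac12\sqrt KR\sigma\epsilon_K+o(\sigma)$, uniformly over the conditioning.

*All blocks.* Consider a hybrid process that follows the actual scheme until the first block with $|x|>R\sigma$, and the ideal version from that block on. At most $B/(K\sigma^2)$ vectors $G$ are used. Therefore

$$\mathrm{TV}(Q_T^{\rm hybrid},Q_T^{\rm ideal})\le\tfrac12R\sqrt B\,\epsilon_K+o(1).$$

The hybrid can be coupled to agree with the actual scheme unless the switch occurs. The switch is an event of the trajectory, so by (17) its probability is at most $C/R^2+\mathrm{TV}(Q_T^{\rm hybrid},P_T)$. Together with (18), this gives

$$\mathrm{TV}(P_T,Q_T)\le C\big(1-\alpha+R\epsilon_K+R^{-2}\big)+o(1),$$

uniformly over $(g,\theta_0,\bar t)$ subject to the bound $B$.

For each integer $B$, choose $R$, then $K_B$ and $\alpha_B$, and finally $\sigma_B$, so that the right side is at most $1/B$ for all $\sigma\le\sigma_B$. We may take $\sigma_B$ strictly decreasing to $0$. Using the parameters $(K_B,\alpha_B)$ for $\sigma\in(\sigma_{B+1},\sigma_B]$ gives a consistent family.

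**Necessity.** Suppose that a unit vector $e$ has $\lambda:=e^\top Je<1/4$. Take $\theta_0=0$, $\bar t=1$ and the two targets $g_\mu(\theta)=-|\theta-\mu|^2/2$ with $\mu\in\{0,e\}$.

The vectors $y_t+\sigma\theta_{t-1}$ are i.i.d. with density $f(\cdot-\sigma\mu)$. The trajectory of any scheme is obtained from them by a kernel that does not depend on $\mu$. By (16), the affinity between its two trajectory laws is at least

$$\big(1-\lambda\sigma^2/8+o(\sigma^2)\big)^T\to e^{-\lambda/8}.$$

The affinity between $\mathrm{Bern}(F(a))$ and $\mathrm{Bern}(F(a'))$ equals

$$\frac{\cosh((a+a')/4)}{\sqrt{\cosh(a/2)\cosh(a'/2)}}.$$

Expanding this expression shows that the transition laws of the two exact chains have affinity $1-\sigma^2/32+o(\sigma^2)$, uniformly on each ball $|\theta|\le R$.

Trajectories that stay in this ball thus contribute at most $e^{-1/32}+o(1)$ to the affinity of the exact chains. By the Cauchy–Schwarz inequality and (17), the remaining trajectories contribute at most $C/R$. Letting $R\to\infty$, the upper limit of this affinity is at most $e^{-1/32}$, which is smaller than $e^{-\lambda/8}$.

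If the family were consistent on both targets, the triangle inequality for $H$ would force the difference between the two affinities to vanish. This is a contradiction. □
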